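\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Neighborhood preferences in the Euclidean random matching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum-length perfect matching of $N$ independent uniform points on a flat torus of any fixed dimension $d\ge2$. We prove that a point is matched to its $k$-th nearest neighbor with probability $p_k=\exp(-\kappa_dk+o(k))$ when $k\to\infty$ and $k=o(N)$, and that the largest rank in the matching is asymptotic in probability to $\ln N/\kappa_d$. Analogous results hold for the edge lengths. The rates are given by a variational formula, which we do not evaluate in closed form. It is the finite-dimensional counterpart of the mean-field saddle point of Parisi and Rati\'eville. The proof shows that the optimal matching has no string tension: with overwhelming probability, two extra points at distance $L$ change its length by $o(L)$. For $d=2$, we prove that long edges are exponentially more likely than the cavity method predicts.
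\end{abstract}

\section{Introduction}

Fix $d\ge2$, let $N$ be even, and throw $N$ independent uniform points on the $d$-dimensional cubic torus of volume $N$. Pair them so as to minimize the sum of the distances within the pairs. Write $D_i$ for the distance from point $i$ to its partner, and $K_i$ for the rank of this partner among the neighbors of $i$, the nearest one having rank 1. Our main object is
\[
p_k=\Prob(K_1=k).
\]
Its tail determines how many neighbors of each point must be kept in order to recover the exact optimum.

This question is well understood in the mean-field model, where the distances are independent with a density proportional to $l^r$ near $0$ \cite{MP,W}. Dimension $d$ corresponds to $r=d-1$. For $r=0$, the law $p_k=2^{-k}$ was conjectured by Houdayer, Boutet de Monvel and Martin \cite{HBM} and proved by Aldous \cite{A}. Parisi and Rati\'eville \cite{PR} treated general $r$ by the cavity method and predicted an exponential decay with an explicit rate. They left open whether the features of their solution survive in Euclidean space.

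Much less is known there. Holroyd, Janson and W\"astlund \cite{HJW} bound the tail of the edge length of minimal matchings on the line, and in higher dimensions for concave costs. Rhee and Talagrand \cite{RT} prove a Gaussian bound, with an unspecified constant, for the edges of the shortest planar tour. For tours and bipartite matchings with strictly convex power costs, the longest edge is bounded in \cite{DMT}. Sharp results are available for the minimal spanning tree, whose longest edge is produced by an isolated point \cite{Pen}. We obtain the exact exponential rates for the minimum matching.

\begin{theorem}\label{main}
For every $d\ge2$, the constants $\kappa_d$ and $\gamma_d$ defined by \eqref{formula} below are positive and finite, and the following hold.
\begin{itemize}
\item[(i)] If $k\to\infty$ and $k/N\to0$, then $k^{-1}\ln p_k$ and $k^{-1}\ln\Prob(K_1\ge k)$ tend to $-\kappa_d$.
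\item[(ii)] If $L\to\infty$ and $L^d/N\to0$, then $L^{-d}\ln\Prob(D_1\ge L)\to-\gamma_d$.
\item[(iii)] As $N\to\infty$, in probability,
\[
\frac{\max_iK_i}{\ln N}\to\frac1{\kappa_d},\qquad
\frac{\max_iD_i^d}{\ln N}\to\frac1{\gamma_d}.
\]
\end{itemize}
\end{theorem}

Thus the property that every point is matched within its $k$ nearest neighbors has a sharp threshold at $k=\ln N/\kappa_d$.

The main obstacle is that the matching in a region depends on points arbitrarily far away. We show that this influence carries no macroscopic energy. Call a finite multiset of even cardinality an \emph{even set}. Let $\cL(Y)$ be the length of a minimum matching of the even set $Y$, and let
\[
W_Y(a,b)=\cL(Y+a+b)-\cL(Y)
\]
be the cost of inserting two points. The triangle inequality only gives $|W_Y(a,b)|\le|a-b|$.

\begin{theorem}\label{tension}
For $d\ge2$ and $\eps>0$ there are $c,C>0$ such that, if $Y$ is the set of the $N$ random points and $Q=[0,L]^d$ with $L\le N^{1/d}/2$,
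\[
\Prob\Big(\sup_{a,b\in Q}|W_Y(a,b)|>\eps L\Big)\le Ce^{-cL^d}.
\]
\end{theorem}

In physical terms, two defects feel no string tension. This agrees with the vanishing mass found in the one-loop computation of \cite{LPS}.

Finally we compare with mean-field theory. Let $\omega_d$ be the volume of the unit ball. In the cavity method, a link is occupied when its length is less than the sum of two independent fields, each with tail $\exp(-(\omega_d+o(1))t^d)$ in our units \cite{MP,PR}. This predicts $\gamma_d=2^{1-d}\omega_d$, the cost of emptying a ball of radius $L/2$ around each end of the edge.

\begin{theorem}\label{compare}
For every $d\ge2$ we have $\gamma_d\le2^{1-d}\omega_d$ and $e^{\kappa_d}-1\le1/(2^{d-1}-1)$. For $d=2$ the first inequality is strict: $\gamma_2<\pi/2$.
\end{theorem}

Section \ref{sformula} states the variational formula, and section \ref{sdual} collects the facts we need on duality. Theorem \ref{tension} is proved in section \ref{sdefects}. Section \ref{sglue} shows how to assemble configurations, and sections \ref{supper} and \ref{slower} prove the two halves of Theorem \ref{main}. Theorem \ref{compare} is proved in section \ref{splane}. The general plan, which cuts a rare event into nearly homogeneous pieces and then reassembles them, is familiar from homogenization. It was used by Basu, Ganguly and Sly \cite{BGS} for the upper tail in first passage percolation.

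\section{The variational formula for $p_k$}\label{sformula}

Let $Q$ be a cube of side $\ell$, and let $u$ be a unit vector along one of its edges. For $0\le\nu\le1$, an even set $Y\subset Q$ is \emph{$(\nu,\eps)$-stiff} in direction $u$ if
\[
W_Y(a,b)\ge\nu\,|u\cdot(a-b)|-\eps\ell\qquad\text{for all }a,b\in\partial Q .
\]
This property is invariant under dilations. Let $q(\nu,\eps,\ell)$ be the probability that a Poisson process of intensity 1 in $Q$ is even and $(\nu,\eps)$-stiff. The cost per unit volume of a tension $\nu$ is
\[
I(\nu)=\sup_{\eps>0}\ \liminf_{\ell\to\infty}\ -\ell^{-d}\ln q(\nu,\eps,\ell).
\]
The function $I$ is nondecreasing. Since the empty set is stiff, $0\le I\le1$.

Write $B_R$ for the ball of radius $R$ about $0$, and $e$ for the first coordinate vector. A function $\varphi:\R^d\to\R$ is \emph{admissible} if it is 1-Lipschitz, constant outside a bounded set, and satisfies $\varphi(0)=0$ and $\varphi(e)=1$. With infima over admissible functions, define
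\begin{equation}\label{formula}
\gamma_d=\inf_\varphi\int_{\R^d}I(|\nabla\varphi|),\qquad
\exp(\kappa_d)-1=\inf_\varphi\frac{\int_{\R^d}I(|\nabla\varphi|)}{\int_{B_1}\big(1-I(|\nabla\varphi|)\big)} .
\end{equation}

For comparison, the rate found in \cite{PR} is $\kappa=-r\ln(\alpha-1)$, where $(\alpha-1)^{-r}-\alpha^{-r}=1$. With $r=d-1$ it can be rewritten as
\[
\exp(\kappa)-1=\min_{a+b=1,\ a,b>0}\ \frac{a^d+b^d}{1-a^d},
\]
the minimum being at $b=1/\alpha$. The numerator is the volume of two holes around the ends of the edge, and the denominator is the volume left for the closer neighbors. Formula \eqref{formula} differs in two ways. The second hole overlaps $B_1$, and the holes may be replaced by regions that are stiff without being empty.

We shall often replace the $N$ points by a Poisson process of intensity 1. Let $N'=N$, or $N'=N-1$ if point 1 is fixed. In a region of volume $V\le N/2$, the law of $N'$ uniform points has density
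\begin{equation}\label{density}
\frac{\Prob(\mathrm{Poisson}(N-V)=N'-n)}{\Prob(\mathrm{Poisson}(N)=N')}
\end{equation}
with respect to the Poisson law, where $n$ is the number of points in the region. By Stirling's formula this density is bounded by an absolute constant. It is at least $e^{-o(V)}$ if $V\to\infty$, $V=o(N)$ and $n=O(V)$.

\section{Dual trees}\label{sdual}

In this section the ambient space is $\R^d$ or a flat torus. Every cube or ball that we consider in a torus is embedded isometrically. The symbol $|\cdot|$ denotes length for subsets of a tree, and volume for subsets of space.

Let $f$ be a 1-Lipschitz map from the ambient space to a finite metric tree. For an even set $Y$, let $\odd(Y)$ be the set of points of the tree that split $f(Y)$ into two odd parts. We ignore finite subsets of the tree. Then
\[
\odd(Y+Y')=\odd(Y)\,\triangle\,\odd(Y'),
\]
and $\odd(a+b)$ is the arc $[f(a),f(b)]$. The images of the edges of any matching of $Y$ cover $\odd(Y)$, so $\cL(Y)\ge|\odd(Y)|$. We call $f$ a \emph{dual map} of the even set $Z$ if $\cL(Z)=|\odd(Z)|$.

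Every even set has a dual map. Indeed, Petrache and Z\"ust \cite[Theorem 1.4]{PZ} show that a finite pseudometric space of even cardinality has a 1-Lipschitz map to a metric tree that preserves the length of the minimum matching. In the tree this length is $|\odd(Z)|$, because two overlapping arcs can be re-paired with a gain. The map extends to the ambient space since finite metric trees are injective metric spaces. This is a geometric form of the odd cut duality of Edmonds and Johnson \cite{EJ}, closely related to the moats of \cite{JP}.

Let $f$ be a dual map of $Z$. Partition $Z$ into sets $Y_j$, each a union of pairs of one optimal matching. Then
\[
\sum_j\cL(Y_j)=|\odd(Z)|\le\sum_j|\odd(Y_j)|\le\sum_j\cL(Y_j).
\]
Hence $\cL(Y_j)=|\odd(Y_j)|$, and the sets $\odd(Y_j)$ are disjoint. In particular, $f$ is an isometry on each optimal edge. For any union $Y$ of optimal pairs we also get
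\begin{equation}\label{dual}
W_Y(a,b)\ge\dist(f(a),f(b))-2\,\big|\odd(Y)\cap[f(a),f(b)]\big|\ge-\dist(f(a),f(b)).
\end{equation}

A \emph{potential} of $Z$ is a function $\varphi=\dist(\tau,f(\cdot))$, where $f$ is a dual map of $Z$ and $\tau$ is a point of the tree. It satisfies $|\varphi(a)-\varphi(b)|\le\dist(f(a),f(b))\le|a-b|$.

\begin{lemma}\label{arc}
Suppose that on a cube $Q$ the potential $\varphi$ is within $t$ of an affine function whose gradient is parallel to an edge of $Q$. Then $f(Q)$ lies within distance $4t$ of the image of that edge.
\end{lemma}

\begin{proof}
Let $b$ be the orthogonal projection of $a\in Q$ on the edge. The image of the segment $[a,b]$ contains the arc $[f(a),f(b)]$, and hence the point of this arc nearest to $\tau$. Therefore $\dist(f(a),f(b))\le\varphi(a)+\varphi(b)-2\min_{[a,b]}\varphi\le4t$.
\end{proof}

We shall combine this with an elementary fact: if two points are within $t$ of a subtree, the arc joining them has length at most $2t$ outside that subtree. We also need a standard exchange argument.

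\begin{lemma}\label{swap}
Let $U$ be a cube of side $\ell\ge1$ or a ball of diameter $\ell\ge1$. In an optimal matching of any even set, at most $C\ell^{d/2}$ points of $U$ are matched at a distance exceeding $2\sqrt{d\ell}$. Here $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Cover $U$ by $C\ell^{d/2}$ sets of diameter $s=\sqrt{d\ell}$. Suppose that two points $a,b$ of one such set have partners $a+tu$ and $b+t'u'$, where $t\ge t'>2s$ and the unit vectors satisfy $|u-u'|\le1$. Pairing $a$ with $b$, and the two partners with each other, costs at most $2s+t<t+t'$. This is impossible. The directions of the long edges leaving one set are therefore 1-separated, so their number is bounded.
\end{proof}

\section{The energy of two defects}\label{sdefects}

Let $X$ be a Poisson process of intensity 1 in $\R^d$. An open cube $Q$ of side $L$ is \emph{$\eps$-screening} if $f(Q)$ has diameter at most $\eps L$ whenever $f$ is a dual map of an even set that coincides with $X$ in $Q$, up to at most two added points. This set may be arbitrary outside $Q$, and may lie in $\R^d$ or in any flat torus containing $Q$. The property thus depends only on $X\cap Q$. Events defined by such quantifiers are analytic or coanalytic, and hence measurable for the completed law.

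\begin{proposition}\label{screen}
For $d\ge2$ and $\eps>0$ there are $c,C>0$ such that a cube of side $L$ is $\eps$-screening with probability at least $1-Ce^{-cL^d}$.
\end{proposition}

This implies Theorem \ref{tension}. By the triangle inequality, $W_{Y+a+b}(a,b)=-W_Y(a,b)$. So it suffices to apply \eqref{dual} to dual maps of $Y$ and of $Y+a+b$, and to use \eqref{density}.

The idea of the proof is as follows. A potential with the largest possible mean slope must be nearly affine on small scales. If a few points are then added, the alternating paths that they create must follow the level sets of this potential. This contradicts rotation invariance.

\begin{lemma}\label{rows}
Divide a cube of side $s$ into cubes of side $h$. Suppose that on each small cube the mean gradient of a 1-Lipschitz function $\varphi$ is within $h/s$ of a vector $\xi$ with $|\xi|\le1$. Then $\varphi$ is within $Ch$ of an affine function of gradient $\xi$, where $C$ depends only on $d$.
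\end{lemma}

\begin{proof}
On a small cube, $h$ times the mean of $\partial_i\varphi$ is the difference of the means of $\varphi$ on two opposite faces. These differences telescope along a row in direction $i$. Thus $\varphi(a)-\varphi(b)=\xi\cdot(a-b)+O(h)$ within a row. Any two small cubes are linked by at most $d$ rows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{screen}]
\emph{Step 1: the maximal slope.} Let $U$ be an open cube or ball. A \emph{potential on $U$} is a potential of any even set that coincides with $X$ in $U$. For a unit vector $u$, put
\[
g(U,u)=\sup\Big\{\int_Uu\cdot\nabla\varphi:\ \varphi\text{ a potential on }U\Big\}.
\]
This depends only on $X\cap U$ and satisfies $|g(U,u)|\le|U|$. For disjoint $U_j\subset U$,
\begin{equation}\label{subadd}
g(U,u)\le\sum_jg(U_j,u)+\Big|U\setminus\bigcup_jU_j\Big| .
\end{equation}
Define $\mu=\limsup_{t\to\infty}\Ex\,g(tU,u)/|tU|$. Any cube or ball can be filled, up to a small volume, by finitely many disjoint homothetic copies of any other. So \eqref{subadd} shows that $\mu$ does not depend on $U$. Taking a ball, we see that it does not depend on $u$. Since $g(U,u)+g(U,-u)\ge0$, we have $0\le\mu\le1$.

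Now tile $tU$ by cubes of a fixed large size, and apply \eqref{subadd} and Hoeffding's inequality. For every $\delta>0$ this gives constants $c,C>0$ with
\begin{equation}\label{hoeffding}
\Prob\big(g(tU,u)>(\mu+\delta)|tU|\big)\le Ce^{-ct^d}.
\end{equation}
The bound remains true if two added points are allowed in the definition of $g$, because they affect at most two tiles.

Choose a sequence of balls $\Omega$, centered at $0$ and of volume $V\to\infty$, along which $\Ex\,g(\Omega,e)/V\to\mu$. By \eqref{hoeffding} and boundedness, $g(\Omega,e)/V\to\mu$ in probability.

In Steps 2--4 we assume $\mu>0$ and reach a contradiction. In these steps $C$ and $c$ depend only on $d$, and ``with high probability'' refers to $V\to\infty$.

\emph{Step 2: a nearly affine potential.} Fix a large integer $J$, and then a small $\delta>0$. Call a cube \emph{regular} if every potential on it has a mean gradient of norm at most $\mu+\delta$. Applying \eqref{hoeffding} to a finite net of directions, we can fix $h\ge1$ such that a cube of side $h$ is regular with probability at least $1-\delta$. Put
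\[
r=Jh,\qquad s=J^2h,\qquad n=V/r^d,
\]
and consider the nested grids of mesh $h$ and $s$.

With high probability, at most a fraction $2\delta$ of the $h$-cubes inside $\Omega$ are irregular. Also with high probability, there is a potential $\varphi$ on $\Omega$ whose mean gradients $\xi$ on these cubes have an average first coordinate of at least $\mu-\delta$. Fix such a $\varphi$, with its even set $Z$ and its dual map $f$. The average of $|\xi-\mu e|^2$ is at most
\[
(\mu+\delta)^2+2\delta-2\mu(\mu-\delta)+\mu^2\le7\delta .
\]
Call an $s$-cube meeting $\Omega$ \emph{good} if it lies inside $\Omega$ and all its $h$-cubes satisfy $|\xi-\mu e|\le J^{-2}$. Call it \emph{bad} otherwise. If $\delta$ is small enough in terms of $J$, the bad cubes have total volume at most $J^{-d}V$. By Lemma \ref{rows}, on each good cube $\varphi$ is within $Ch$ of an affine function of gradient $\mu e$.

Take the union of the edges of all the $s$-cubes meeting $\Omega$ and of all the $h$-cubes within the bad ones. Its image $\Gamma$ under $f$ is a subtree. By Lemma \ref{arc}, every point of $f(\Omega)$ is within $Ch$ of $\Gamma$. Since $d\ge2$,
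\begin{equation}\label{core}
|\Gamma|\le CVs^{1-d}+CJ^{-d}Vh^{1-d}\le Cnh .
\end{equation}

\emph{Step 3: adding points.} Let $S$ be an independent Poisson process of intensity $r^{-d}$ in $\Omega$. It has $n$ points on average. Write $X_\Omega=X\cap\Omega$, and work on the event $H$ that both $X_\Omega$ and $S$ are even. Its probability tends to $1/4$. Let $M$ and $M'$ be the optimal matchings of $X_\Omega$ and $X_\Omega+S$, which are almost surely unique \cite[Proposition 9]{HJW}. We claim that with high probability
\begin{equation}\label{three}
\begin{gathered}
\cL(X_\Omega+S)\le\cL(X_\Omega)+Cn,\qquad
|\odd(X_\Omega)|\ge\cL(X_\Omega)-n,\\
|\odd(S)|\le Cnh .
\end{gathered}
\end{equation}

For the first bound, recall the law of large numbers for matchings \cite[Chapter 7]{Y}. For $m$ uniform points in a ball of unit volume, $\cL/m^{1-1/d}$ converges almost surely to a constant $\beta_d$. By scaling,
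\[
\cL(X_\Omega+S)-\cL(X_\Omega)=\beta_d\big((1+r^{-d})^{1-1/d}-1\big)V+o(V)\le\beta_dn+o(V).
\]

For the second bound, write $X_\Omega=Y+Y'$, where $Y$ consists of the pairs of an optimal matching of $Z$ that lie inside $\Omega$. By Lemma \ref{swap}, all but $o(V)$ points of $Y'$ lie in a fixed boundary layer of volume $o(V)$. Hence $Y'$ has $o(V)$ points. Any even set of $m$ points of $\Omega$ can be matched at cost $CV^{1/d}m^{1-1/d}$, so $\cL(Y')=o(V)$. Finally,
\[
|\odd(X_\Omega)|\ge\cL(Y)-\cL(Y')\ge\cL(X_\Omega)-2\cL(Y').
\]

The third bound holds because $\odd(S)$ is covered by $\Gamma$ and the arcs joining the points of $f(S)$ to $\Gamma$. This proves \eqref{three}.

The images of the edges of $M$ have total length at most $\cL(X_\Omega)$, and they cover $\odd(X_\Omega)\setminus\Gamma$. The same holds for $M'$ and $X_\Omega+S$, and $|\odd(X_\Omega+S)|\ge|\odd(X_\Omega)|-|\odd(S)|$. Therefore \eqref{core} and \eqref{three} give
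\begin{equation}\label{budget}
\sum_{\sigma\in M}|f(\sigma)\cap\Gamma|+\sum_{\sigma\in M'}|f(\sigma)\cap\Gamma|\le Cnh .
\end{equation}

\emph{Step 4: rotation invariance.} Each $a\in S$ is the start of a polygonal path in $M\triangle M'$ that ends at another point of $S$. Different paths share no edge. Call $a$ \emph{isolated} if no other point of $S$ is within distance $r$. Its path then has a first point $a'$ at distance $r$ from $a$. Call an isolated point \emph{forward} if $e\cdot(a'-a)\ge r/2$.

These notions do not involve $f$, and the law of $(X_\Omega,S)$ given $H$ is rotation invariant. The number of isolated points is $(\exp(-\omega_d)+o(1))n$ in probability. Hence, given $H$, the expected number of forward points is at least $cn$.

Suppose now that $a$ is forward and that the ball of radius $r$ about $a$ lies in a good cube. Then $\varphi(a')-\varphi(a)\ge\mu r/2-Ch$, so the image of the path covers a length at least $\mu r/2-Ch$ of $\Gamma$. Each path has two ends. By \eqref{budget}, for large $J$ there are at most $Cn/(\mu J)$ such points $a$.

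The remaining forward points lie in bad cubes or within $r$ of the boundary of an $s$-cube. This region has volume at most $CV/J$ and was chosen independently of $S$. With high probability it contains at most $Cn/J$ points of $S$. Since $\#S/n\to1$ in $L^2$, the expected number of forward points given $H$ is at most $Cn/(\mu J)+o(n)$. For large $J$ this is a contradiction. Hence $\mu=0$.

\emph{Step 5: conclusion.} Fix an integer $m$ and divide $Q$ into $m^d$ equal cubes. Apply \eqref{hoeffding} to each of them, with $\mu=0$, in the $2d$ coordinate directions. Outside an event of probability $Ce^{-cL^d}$, every potential has a mean gradient of norm at most $1/m$ on each cube, even if two points are added. By Lemma \ref{rows}, every potential then oscillates by at most $\eps L$ on $Q$, provided $m$ is large enough. Taking $\tau\in f(Q)$ bounds the diameter of $f(Q)$.
\end{proof}

Proposition \ref{screen} has two consequences for $I$. If $Q$ is $\eps$-screening and $Y=X\cap Q$ is even, then $|W_Y|\le\eps L$ on $\overline Q\times\overline Q$. So $Y$ is $(0,\eps)$-stiff, and it is not $(\nu,\eps)$-stiff when $\nu>2\eps$. Thus
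\begin{equation}\label{positive}
I(0)=0,\qquad I(\nu)>0\quad\text{for }0<\nu\le1 .
\end{equation}

If $\varphi$ is admissible and $|w|\le1/4$, then $\varphi(w+e)-\varphi(w)\ge1/2$. Hence $|\nabla\varphi|\ge1/4$ on at least a quarter of almost every such segment $[w,w+e]$. It follows that $\gamma_d\ge cI(1/4)>0$, and that $\exp(\kappa_d)-1\ge\gamma_d/\omega_d>0$.

In the other direction, take
\[
\varphi(w)=\max\{\min(|w|,1/2),\,1-|w-e|\}.
\]
Its gradient vanishes outside two balls of radius $1/2$. Since $I\le1$ and $I(0)=0$, this proves the two general bounds of Theorem \ref{compare}. In particular both constants are finite.

\section{Gluing stiff configurations}\label{sglue}

Stiff configurations can be put side by side, provided the empty space between them pays for the error terms.

\begin{lemma}\label{glue}
Let $Q_j$ be finitely many disjoint closed sets, called blocks. Let $Y_j\subset Q_j$ be even sets with union $Y$. Suppose that a function $\psi$ and numbers $0\le\delta_j\le\delta$ satisfy
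\begin{itemize}
\item[(a)] $W_{Y_j}(a,b)\ge|\psi(a)-\psi(b)|-2\delta_j$ for $a,b\in\partial Q_j$;
\item[(b)] $|a-b|\ge|\psi(a)-\psi(b)|+\delta_i+\delta_j$ for $a\in\partial Q_i$, $b\in\partial Q_j$, $i\ne j$.
\end{itemize}
Let $x,y$ lie outside the blocks. Then every matching of $Y+x+y$ that does not pair $x$ with $y$ has length at least
\[
\sum_j\cL(Y_j)+|x-a|+|\psi(a)-\psi(b)|+|b-y|-2\delta
\]
for some $a,b\in\bigcup_j\partial Q_j$. In particular, if $\psi$ is 1-Lipschitz, then $W_Y(x,y)\ge|\psi(x)-\psi(y)|-2\delta$.
\end{lemma}

\begin{proof}
Let $M$ be the union of optimal matchings of the $Y_j$, and let $M'$ be the given matching. Count lengths positively on $M'$ and negatively on $M$. The set $M\triangle M'$ consists of alternating cycles and one path from $x$ to $y$. A cycle within a single $Y_j$ has nonnegative weight.

Cut each edge going from $Y_i$ to $Y_j$, $i\ne j$, at its last point in $Q_i$ and at its first subsequent point in $Q_j$. Call the middle piece a bridge. Cut the edges leaving $x$ and $y$ where they first meet the block of their other endpoint. What lies between two consecutive cuts, apart from the bridges, is a passage through some $Y_j$, from $a\in\partial Q_j$ to $b\in\partial Q_j$.

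Switching the matching along a passage gives a matching of $Y_j+a+b$. The weight of the passage is therefore at least $W_{Y_j}(a,b)$. Now sum (a) over the passages and (b) over the bridges. The terms $\delta_j$ cancel, except at the two ends of the path, and the first claim follows. The second follows because $\cL(Y)\le\sum_j\cL(Y_j)$, while a matching that pairs $x$ with $y$ costs at least $\cL(Y)+|x-y|$.
\end{proof}

As a first application, stiffness can be achieved at every large scale, with a prescribed number of points.

\begin{lemma}\label{tile}
Let $0\le\nu<1$ and $0<\theta<1$. There are $\rho\ge0$ and integers $n(\ell)=(\rho+o(1))\ell^d$ with the following property. For all large $\ell$, a Poisson process of intensity 1 in a cube of side $\ell$ is $(\nu,\theta)$-stiff and has exactly $n(\ell)$ points with probability at least $\exp(-(I(\nu)+\theta)\ell^d)$.
\end{lemma}

\begin{proof}
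Put $\eps=\theta(1-\nu)/(4d)$. There are arbitrarily large $\ell_0$ with $q(\nu,\eps,\ell_0)\ge\exp(-(I(\nu)+\theta/3)\ell_0^d)$. For a suitable absolute constant $C$, the configurations with more than $C\ell_0^d$ points contribute less than half of this. So we can fix $\ell_0$ and $n_0$ such that a cube of side $\ell_0$ is $(\nu,\eps)$-stiff with exactly $n_0$ points with probability at least $\exp(-(I(\nu)+\theta/2)\ell_0^d)$.

Place such cubes on a grid in the interior of the large cube, with gaps of width $\eps\ell_0/(1-\nu)$. Leave the rest empty. The empty fraction is at most $\theta/4+o(1)$. Lemma \ref{glue} applies with $\psi(a)=\nu\,u\cdot a$ and $\delta_j=\eps\ell_0/2$. It shows that the whole configuration is $(\nu,\theta)$-stiff for large $\ell$.
\end{proof}

\section{The upper bound}\label{supper}

To keep track of the rank, we give a weight $z\ge1$ to each point that is closer than the partner. Let $\lambda_z$ equal $z$ on $B_1$ and 1 elsewhere, and put
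\[
\cE_z(\varphi)=\int\lambda_z\,I(|\nabla\varphi|),\qquad
E(z)=\inf_{\varphi\text{ admissible}}\cE_z(\varphi).
\]
Then $E(1)=\gamma_d$, and
\[
\cE_z(\varphi)-(z-1)\omega_d=\int I(|\nabla\varphi|)-(z-1)\int_{B_1}\big(1-I(|\nabla\varphi|)\big).
\]
Together with \eqref{formula} and $\gamma_d>0$, this gives
\begin{equation}\label{sign}
E(z)>(z-1)\omega_d\ \text{ if }\ln z<\kappa_d,\qquad
E(z)<(z-1)\omega_d\ \text{ if }\ln z>\kappa_d .
\end{equation}
Let $P$ be the Poisson law of intensity 1. Let $P_{z,L}$ be the Poisson law of intensity $z$ in $B_{L+1}$ and 1 elsewhere. If $n$ is the number of points in $B_{L+1}$, then
\begin{equation}\label{tilt}
dP=z^{-n}\exp\big((z-1)\omega_d(L+1)^d\big)\,dP_{z,L}.
\end{equation}

Let $\mathcal F_R$ be the set of 1-Lipschitz functions $\phi$ on $\overline{B_R}$ with $\phi(0)=0$ and $\max_{|w|=1}\phi(w)=1$. It is compact for the uniform norm. The following lemma is proved in Appendix A.

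\begin{lemma}\label{cutoff}
For $z\ge1$ and $\eta>0$ there is $R\ge2$ such that $\int_{B_R}\lambda_zI(|\nabla\phi|)\ge E(z)-\eta$ for every $\phi\in\mathcal F_R$.
\end{lemma}

\begin{proposition}\label{upper}
Let $z\ge1$ and $\eta>0$. There are $R$ and, for all large $L$, an event $\mathcal A_L$ depending only on the points in $B_{RL}$, with
\[
P_{z,L}(\mathcal A_L)\le\exp\big(-(E(z)-\eta)L^d\big)
\]
and the following property. If an even set contains $0$, and an optimal matching pairs $0$ at distance at least $L$, then the other points satisfy $\mathcal A_L$.
\end{proposition}

\begin{proof}
Take $R$ from Lemma \ref{cutoff}, with $\eta/2$ in place of $\eta$. Let $f$ be a dual map of the even set, and let $\varphi=\dist(f(0),f(\cdot))$. Since $f$ is an isometry on the edge at $0$, the rescaled potential $w\mapsto\varphi(Lw)/L$ belongs to $\mathcal F_R$.

\emph{An affine potential forces stiffness.} Fix $\eps>0$ and an integer $m$, and put $\delta=\eps/(36m)$. Suppose that on a cube $Q$ of side $\ell$, not containing $0$, the potential is within $\delta\ell$ of an affine function of gradient $\nu u$, where $u$ is an edge direction. Partition $Q$ into $m^d$ subcubes of side $\ell'=\ell/m$. For a subcube $Q'$, let $Y'$ be the union of the optimal pairs contained in it.

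By Lemma \ref{arc}, $f(Q)$ lies within $4\delta\ell$ of a subtree $\Gamma$ of length at most $\ell$. The sets $\odd(Y')$ are disjoint. Hence all but at most $4m/\eps$ subcubes satisfy $|\odd(Y')\cap\Gamma|\le\eps\ell'/4$. For such a subcube and $a,b\in\partial Q'$, inequality \eqref{dual} gives
\[
W_{Y'}(a,b)\ge\nu|u\cdot(a-b)|-2\delta\ell-2(8\delta\ell+\eps\ell'/4)=\nu|u\cdot(a-b)|-\eps\ell' .
\]
Thus $Y'$ is $(\nu,\eps)$-stiff. By Lemma \ref{swap}, the configuration in $Q'$ is then \emph{nearly stiff}: it becomes stiff after deleting some points within $2\sqrt{d\ell'}$ of $\partial Q'$ and at most $C\ell'^{d/2}$ others.

Near stiffness depends only on the points in $Q'$. Let $v=o(\ell'^d)$ be the volume of the boundary layer. Sum over the possible deleted sets with the Mecke formula. Under a fixed intensity $\lambda$, the probability of near stiffness is at most
\begin{equation}\label{nearly}
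q(\nu,\eps,\lambda^{1/d}\ell')\;e^{\lambda v}\sum_{j\le C\ell'^{d/2}}\frac{(\lambda\ell'^d)^j}{j!}
=q(\nu,\eps,\lambda^{1/d}\ell')\,e^{o(\ell'^d)} .
\end{equation}

\emph{Covering.} Fix $\phi\in\mathcal F_R$ and a small $\theta>0$. Almost every $w\in B_R$ is both a point of differentiability of $\phi$ and a Lebesgue point of $I(|\nabla\phi|)$. At such a point put $\nu=|\nabla\phi(w)|$. Choose $\eps$ such that $q(\nu,\eps,\ell)\le\exp(-(I(\nu)-\theta)\ell^d)$ for all large $\ell$. Then choose $m$ with $4m/\eps\le\theta m^d$, which is possible because $d\ge2$, and put $\delta=\eps/(36m)$.

Apply Vitali's covering theorem to small cubes centered at these points and aligned with the gradient. We obtain finitely many disjoint closed cubes $Q_j\subset B_R$, of sides $\ell_j$ and with parameters $\nu_j,\eps_j,m_j,\delta_j$. They avoid $0$ and $\partial B_1$. On $Q_j$, the function $\phi$ is within $\delta_j\ell_j/2$ of its affine approximation. Writing $\lambda_j$ for the value of $\lambda_z$ on $Q_j$, we can also require
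\[
\sum_j\lambda_j|Q_j|I(\nu_j)\ge\int_{B_R}\lambda_zI(|\nabla\phi|)-\theta .
\]

Suppose that the rescaled potential is within $\min_j\delta_j\ell_j/2$ of $\phi$. Then, for every $j$, at least a fraction $1-\theta$ of the subcubes of $LQ_j$ are nearly stiff. The subcubes are independent, and the number of choices of the exceptional ones does not depend on $L$. By \eqref{nearly}, this event has $P_{z,L}$-probability at most
\[
\exp\Big(-(1-\theta)L^d\sum_j\lambda_j|Q_j|\,(I(\nu_j)-\theta)^++o(L^d)\Big).
\]
For $\theta$ small enough and $L$ large, this is at most $\exp(-(E(z)-3\eta/4)L^d)$. Finitely many of these neighborhoods cover $\mathcal F_R$. We let $\mathcal A_L$ be the union of the corresponding events.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Put point 1 at the origin. Proposition \ref{upper} with $z=1$, together with \eqref{density}, gives the upper bound in (ii).

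For (i), fix $z$ with $0<\ln z<\kappa_d$. By the bound just proved, $\Prob(D_1\ge Ak^{1/d})\le z^{-k}$ if the constant $A$ is large. Consider next an integer $L$ with $L_0\le L\le Ak^{1/d}$. If $L\le D_1<L+1$ and $K_1\ge k$, then $\mathcal A_L$ holds and $B_{L+1}$ contains at least $k$ other points. By \eqref{density} and \eqref{tilt}, the probability of this is at most
\[
Cz^{-k}\exp\big((z-1)\omega_d(L+1)^d-(E(z)-\eta)L^d\big).
\]
By \eqref{sign}, this is at most $Cz^{-k}$ if $\eta$ is small and $L_0$ is large. Finally, the fixed ball $B_{L_0}$ contains at least $k$ other points with probability $O(z^{-k})$. Summing gives $\Prob(K_1\ge k)=O(k^{1/d}z^{-k})$. Let $\ln z$ increase to $\kappa_d$.

The upper bounds in (iii) follow by a union bound over the $N$ points.
\end{proof}

\section{The lower bound}\label{slower}

We construct a local configuration that forces a long edge, whatever the other points are. This requires a nearly optimal function with some slack. The following lemma, also proved in Appendix A, provides one.

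\begin{lemma}\label{slack}
Let $z\ge1$ and $\eta>0$. There are $\eps>0$ and a closed tubular neighborhood $G$ of the segment $[-e,2e]$, of radius less than $1/2$ and volume at most $\eta$, with the following property. Let $\varphi:\R^d\to[0,1]$ be 1-Lipschitz and constant outside a bounded set, with $\varphi(0)=0$, $\varphi(e)\ge1-\eps$ and $\cE_z(\varphi)\le E(z)+1$. Then there is a $(1-\eps)$-Lipschitz function $\psi$, constant outside a bounded set, such that $\cE_z(\psi)\le\cE_z(\varphi)+\eta$ and
\begin{equation}\label{cones}
1+\eps-|w-e|\le\psi(w)\le|w|-\eps\qquad\text{for }w\notin G .
\end{equation}
\end{lemma}

\begin{proposition}\label{lower}
Let $z\ge1$ and $\eta>0$. There are $R,c>0$, $\rho\ge0$ and integers $n_L=(\rho+o(1))L^d$ with the following property. For all large $L$ and every integer $0\le m\le cL^d$, there is an event $\mathcal B_{L,m}$ depending only on the points in $(-3RL,3RL)^d$, such that
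\[
P(\mathcal B_{L,m})\ge z^{-n_L}\exp\big(((z-1)\omega_d-E(z)-\eta)L^d\big).
\]
On this event the cube contains $O(L^d)$ points, and two of them, $x$ and $y$, are paired in every optimal matching of every even set that extends the configuration outside the cube. Moreover $|x-y|\ge L-2$, and $y$ has rank $n_L+m+1$ among the neighbors of $x$.
\end{proposition}

\begin{proof}
Take an admissible function that nearly minimizes $\cE_z$, truncate it to $[0,1]$, and apply Lemma \ref{slack}. We obtain $\eps$, $G$ and $\psi$ with $\cE_z(\psi)+z|G|\le E(z)+\eta/2$. Choose $R\ge4$ such that $\psi$ is constant outside $\Lambda=(-R,R)^d$. The parameter $\theta>0$ will be small in terms of all these choices.

\emph{The blocks.} We first describe them at scale 1.
\begin{itemize}
\item The outer block is the complement of $\Lambda$, with $\delta_j=\theta$.
\item The reservoir is a closed ball of radius $\theta$ about a unit vector orthogonal to $e$, with $\delta_j=2\theta$. It will serve to adjust the rank.
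\item Remove from $\Lambda$ the tube $G$, the sphere $\partial B_1$, and the closed $\delta_j/\eps$-neighborhoods of these two blocks. By Vitali's theorem, cover the rest, up to volume $\theta$, by finitely many disjoint closed cubes contained in it, of sides $\ell_j\le1$. We choose them so that on the $j$-th cube $\psi$ is within $\theta\ell_j$ of an affine function whose gradient is parallel to an edge and has norm $\nu_j\le1-\eps$. We also require that $I(\nu_j)$ exceed the mean of $I(|\nabla\psi|)$ on the cube by at most $\theta$. Put $\delta_j=2\theta\ell_j$. The block $Q_j$ is this cube with a margin of width $\delta_j/\eps$ removed.
\end{itemize}
All blocks avoid $G$, and any two are at distance at least $(\delta_i+\delta_j)/\eps$. Since $\psi$ is $(1-\eps)$-Lipschitz, condition (b) of Lemma \ref{glue} holds.

\emph{The event.} Dilate the blocks and the numbers $\delta_j$ by $L$, and put $\psi_L(w)=L\psi(w/L)$. The event $\mathcal B_{L,0}$ requires the following.
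\begin{itemize}
\item Each cube $LQ_j$ is $(\nu_j,\theta)$-stiff. It has the number of points given by Lemma \ref{tile}, rescaled to the intensity of $P_{z,L}$ in that cube.
\item Each of the $3^d-1$ translates of $L\Lambda$ that surround it is $\theta/(6R)$-screening, and its number of points is at most twice its volume.
\item There is one point $x$ within distance 1 of $0$, and one point $y$ within distance 1 of $Le$. The rest of $L\Lambda$, including the reservoir, is empty.
\end{itemize}
The second requirement has probability tending to 1, by Proposition \ref{screen}. The empty region has volume at most $(|G|+O(\theta))L^d$. Hence Lemma \ref{tile} gives
\[
P_{z,L}(\mathcal B_{L,0})\ge\exp\big(-(E(z)+\eta/2+O(\theta))L^d\big).
\]
Let $n_L$ be the total number of points in the cubes $LQ_j$ that lie in $B_L$. It has the form $(\rho+o(1))L^d$. The ball $B_{L+1}$ contains $n_L+2$ points, so \eqref{tilt} gives the stated bound for $m=0$.

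The undilated reservoir contains two balls of equal volume $c>0$, one inside $B_1$ and one outside, both at a positive distance from $\partial B_1$. Define $\mathcal B_{L,m}$ by putting $m$ points in the dilate of the first ball, and one point in the dilate of the second if $m$ is odd. This multiplies the $P$-probability by at least $(cL^d)^m/m!\ge1$. The rank of $y$ is now $n_L+m+1$.

\emph{The edge is forced.} Consider any even extension of the configuration. Each block, including the outer one, holds an even set. We check condition (a) of Lemma \ref{glue}. For the cubes it follows from stiffness and the affine approximation. For the reservoir it follows from $W(a,b)\ge-|a-b|$.

For the outer block, take a dual map of the set of points in that block. Each face of $L\Lambda$ is a face of a screening cube, and any two points of $\partial(L\Lambda)$ are linked through at most three faces. The image of $\partial(L\Lambda)$ therefore has diameter at most $\theta L$. Since $\psi_L$ is constant there, \eqref{dual} gives (a).

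By Lemma \ref{glue} and \eqref{cones}, a matching that does not pair $x$ with $y$ exceeds $\sum_j\cL(Y_j)$ by at least
\[
\big(|x-a|-\psi_L(a)\big)+\big(|b-y|+\psi_L(b)\big)-4\theta L\ge(1+2\eps-4\theta)L-2 .
\]
For $\theta<\eps/4$ and large $L$, this is larger than $L+2\ge|x-y|$. Such a matching is therefore not optimal.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Fix $z$ with $\ln z>\kappa_d$. By \eqref{sign}, we can take $0<\eta<(z-1)\omega_d-E(z)$. Given a large $k$, define $L$ by $k=(\rho+c/2)L^d$. Then $m=k-1-n_L$ lies in $[0,cL^d]$. The event $\mathcal B_{L,m}$ has $P$-probability at least $z^{-k}$, and it produces a point whose partner has rank exactly $k$.

The torus contains at least a constant times $N/k$ disjoint translates of the cube on which this event depends. By \eqref{density},
\[
Np_k=\Ex\,\#\{i:K_i=k\}\ge Nz^{-k}e^{-o(k)} .
\]
Letting $\ln z$ decrease to $\kappa_d$ proves (i). The same argument with $z=1$ and $m=0$ proves (ii).

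For (iii), fix $t\in(0,1)$ and take $k=\lfloor(1-t)\ln N/\ln z\rfloor$. For a Poisson process on the torus, the translated events are independent. The probability that none of them occurs is at most $\exp(-c'N^t/\ln N)$ for some $c'>0$. Conditioning on exactly $N$ points multiplies this by $O(\sqrt N)$. Hence $\max_iK_i\ge k$ with probability tending to 1. For the lengths, use $z=1$, $m=0$ and $L^d=(1-t)\ln N/(\gamma_d+\eta)$.
\end{proof}

\section{The case $d=2$}\label{splane}

It remains to prove that $\gamma_2<\pi/2$. We first show that, in the plane, a dilute gas of close pairs provides tension more cheaply than empty space:
\begin{equation}\label{gas}
I(1-\eta)\le1-\frac{\ln2}{16}\,\eta^{3/4}\qquad(0<\eta<1).
\end{equation}

Put $\delta=\eta^{3/8}$. Tile a large square by cells of length $4\delta/\eta$ in direction $e$ and of width $4\delta/\sqrt\eta$, and leave the remainder empty. A cell has area $A=16\eta^{-3/4}$. Its \emph{core} is the concentric rectangle with half its side lengths. Require each cell either to be empty, or to contain exactly two points, both in the core and within $\delta$ of each other. For one cell, this has probability at least
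\[
\exp(-A)\Big(1+\frac12\cdot\frac A4\cdot\frac{\pi\delta^2}4\Big)\ge2\exp(-A).
\]

Apply Lemma \ref{glue}, taking as blocks the segments that join the pairs, with $\delta_j=\delta$ and $\psi(w)=(1-\eta)w_1$. Condition (a) follows from $W(a,b)\ge-|a-b|$. If $v$ is the difference of two points in different cores, then
\[
|v|-(1-\eta)|v_1|\ge\max\big(\eta|v_1|,\sqrt\eta\,|v_2|\big)\ge2\delta ,
\]
which is condition (b). For every $\eps>0$, the configuration is therefore $(1-\eta,\eps)$-stiff once the square is large. This proves \eqref{gas}.

Taking $\eta$ small, we find $\nu\in(0,1)$ with $I(\nu)<\nu$. We now replace the rim of one of the two holes by this material. For small $t>0$, let $\chi$ be the piecewise linear function with $\chi(0)=0$ that has slope 1 up to $1/2-t$, then slope $\nu$ until it reaches the value $1/2$, and is constant afterwards. The function
\[
\varphi(w)=\max\{\chi(|w|),\,1-|w-e|\}
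\]
is admissible.

Where the second term is strictly larger, $w$ lies either in the disc $|w-e|<1/2$, or in the lens defined by $|w|<1/2+t/\nu$ and $|w-e|<1/2+t$. The lens has area $O(t^{3/2})$. Therefore
\begin{align*}
\gamma_2&\le\pi\Big(\frac12-t\Big)^2+I(\nu)\frac{\pi t}\nu+\frac\pi4+O(t^{3/2})\\
&=\frac\pi2-\pi t\Big(1-\frac{I(\nu)}\nu\Big)+O(t^{3/2}).
\end{align*}
For small $t$ this is less than $\pi/2$. Theorem \ref{compare} is proved.

\section{Conclusion}

The exponential decay of $p_k$ predicted in \cite{PR} for independent distances holds on the Euclidean torus in every dimension $d\ge2$. The rate, the largest rank and the longest edge are all governed by one function $I$, the cost of imposing a string tension on a system that typically has none. In the plane, the cheapest way to produce a long edge is not the pair of holes described by the cavity method.

We have not computed $I$. We also do not know whether $\gamma_d<2^{1-d}\omega_d$ for $d\ge3$. The deformation of section \ref{splane} would prove this as soon as $I(\nu)<\nu$ for one value of $\nu$.

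\appendix
\section*{Appendix A: Two properties of the variational problem}

\begin{proof}[Proof of Lemma \ref{slack}]
For $0<s<1/2$, dilate $\varphi$ about the midpoint of $[0,e]$:
\[
\tilde\varphi(w)=(1+2s)\,\varphi\Big(\frac{w+se}{1+2s}\Big)-s .
\]
Since $I\le1$, a change of variables gives $\cE_z(\tilde\varphi)\le(1+2s)^d(\cE_z(\varphi)+Czs)$. Fix $s$, depending only on $d$, $z$ and $\eta$, so that this is at most $\cE_z(\varphi)+\eta$. The function $\tilde\varphi$ is 1-Lipschitz with values in $[-s,1+s]$, and
\[
1+s-2\eps-|w-(1+s)e|\le\tilde\varphi(w)\le|w+se|-s .
\]

Fix a sufficiently thin tube $G$. On the ball $|w|\le2$, the nonnegative function $|w|+s-|w+se|$ vanishes only on $[0,2e]$. On the ball $|w-e|\le2$, the nonnegative function $|w-e|+s-|w-(1+s)e|$ vanishes only on $[-e,e]$. By compactness, we can choose $\eps\le1/2$ so that each function is at least $4\eps$ on its ball outside $G$.

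Put $\psi=\frac12+(1-\eps)(\tilde\varphi-\frac12)$. Then $|\psi-\tilde\varphi|\le\eps$ and $\cE_z(\psi)\le\cE_z(\tilde\varphi)$. On the corresponding ball, each inequality in \eqref{cones} follows from the bounds above. Outside that ball, it follows from $-1/2\le\psi\le3/2$.
\end{proof}

The function $\min\{|w|,\max(\psi(w),1-|w-e|)\}$ is admissible and equals $\psi$ outside $G$. Consequently every $\varphi$ as in Lemma \ref{slack} satisfies
\begin{equation}\label{relaxed}
\cE_z(\varphi)\ge E(z)-(z+1)\eta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{cutoff}]
Let $0<\eta<1$, and take $\eps$ from Lemma \ref{slack}. Consider $\phi\in\mathcal F_R$. After a rotation and a truncation, we may assume that $\phi(e)=1$ and $0\le\phi\le1$. We may also assume that $\int_{B_R}\lambda_zI(|\nabla\phi|)\le E(z)$, since otherwise there is nothing to prove.

We shall choose $R$ independently of $\phi$, and construct $\varphi$ as in Lemma \ref{slack} with $\cE_z(\varphi)\le\int_{B_R}\lambda_zI(|\nabla\phi|)+\eta$. By \eqref{relaxed}, this proves the lemma with $(z+2)\eta$ in place of $\eta$, which suffices.

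Suppose first that $\liminf_{\nu\to0}\nu^{-d}I(\nu)=0$. Choose $R\ge2$ with $z\omega_dR^dI(1/(R-1))\le\eta$. Take
\[
\varphi(w)=\min\Big\{\phi(w),\,\frac{R-|w|}{R-1}\Big\}
\]
in $B_R$, and $\varphi=0$ outside. This function has the required properties.

Otherwise, by monotonicity, $I(\nu)\ge c\nu^d$ on $[0,1]$ for some $c>0$. Then $\int_{B_R}|\nabla\phi|^d\le E(z)/c$. Spheres have dimension $d-1<d$, so Morrey's inequality gives, for almost every $t<R$,
\[
\Big(\operatorname*{osc}_{\partial B_t}\phi\Big)^d\le Ct\int_{\partial B_t}|\nabla\phi|^d .
\]
Integrate against $dt/t$ on $[2,R]$. If $R$ is large enough, there is $t\in[2,R]$ such that $\phi(\partial B_t)$ lies in an interval $T$ of length $\eps$. In $B_t$, let $\varphi(w)$ be the length of $[0,\phi(w)]\setminus T$. This function is constant on $\partial B_t$, and we extend it by that constant. Then $\varphi(0)=0$, $\varphi(e)\ge1-\eps$, and $|\nabla\varphi|\le|\nabla\phi|$ almost everywhere in $B_t$, as required.
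\end{proof}

\end{document}
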